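# Communication-Aware Scheduling of Precedence-Constrained Tasks with Independent Random Sizes on Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known polylogarithmic guarantees for scheduling precedence-constrained tasks on related machines require the task sizes in advance. We study $n$ tasks on $m$ machines when the sizes are independent random variables with known, finitely supported, and otherwise arbitrary distributions. We give three randomized polynomial-time policies. For machine-dependent communication times, the first has expected makespan $O(\log m)$ times that of the best adaptive non-preemptive policy, plus the communication time of one chain. For a uniform communication delay, the second is an $O(\log^2(mn))$-approximation of the best such policy, with no additive term. The third restarts tasks. Its expected total weighted completion time is $O(\log m)$ times the expected optimum in hindsight, plus chain communication terms, and this factor is optimal up to $O(\log\log m)$.

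## 1 Introduction

This paper studies how to schedule precedence-constrained tasks on machines of different speeds, with communication delays, when the size of a task is learned only by running it. Su, Ren, Vardi and Wierman [1] treated the case of known sizes. Their scheduler, Generalized Earliest Time First (GETF), assigns each task to a group of machines of similar speed and then dispatches greedily. They bound its makespan by $O(\log m/\log\log m)$ times the communication-free optimum plus the communication time of a chain, and they ask for an extension to stochastic sizes.

Greedy dispatching does not need the sizes, but group assignment does. Replacing sizes by their means can lose a factor $\Omega(\sqrt m)$. An optimal policy can watch the execution and give the fast machines to the chains that fall behind. The optimum in hindsight is no guide to such a policy, because it can be smaller by a factor $\Omega(\sqrt m)$. To our knowledge, the best guarantee for arbitrary distributions, even without communication, is Jaffe's $O(\sqrt m)$ bound from 1980 [2].

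**Contributions.** We prove the following for independent sizes with known finite distributions. No bound depends on the variances.

1. For arbitrary communication times, a group assignment fixed in advance has expected makespan $O(\log m)$ times that of the best adaptive non-preemptive policy, plus the communication time of a chain. The factor is $O(\log m/\log\log m)$ when there are at most that many distinct speeds. This is optimal for fixed assignments, even with two speeds.
2. For a uniform delay, we obtain an $O(\log^2(mn))$-approximation of the best adaptive non-preemptive policy. The best published ratio we know for this problem with *deterministic* sizes is $O(\log^3 n)$ [3].
3. If tasks may be restarted, we compete with the optimum in hindsight for total weighted completion time. The factor is $O(\log m)$, plus chain communication terms. Every policy loses $\Omega(\log m/\log\log m)$.

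The main new tool is a *Decoupling Principle* for monotone norms. It lets us replace each decision of a better-informed scheduler by a typical value of that decision, at a logarithmic cost in the expected critical path. The uniform-delay result also uses a new capacity inequality that holds for every adaptive policy.

**Related literature.** For known sizes, Graham [4] analyzed list scheduling on identical machines, and Hwang et al. [5] added communication times. Speed groups are due to Chudak and Shmoys [6], whose $O(\log m)$ ratio Li [7] improved to $O(\log m/\log\log m)$. Uniform delays admit polylogarithmic approximations [3, 8, 9], and we borrow the idea of clustering a metric on the tasks from Davies et al. [8]. Delays that depend on the pair of tasks admit no constant ratio unless P = NP [10].

For unknown sizes without precedence constraints, Shmoys, Wein and Williamson [11] obtained an $O(\log m)$ makespan ratio using restarts with doubling budgets, which we also use. If the precedence graph is revealed online, the ratio is $\Omega(\sqrt m)$ even with preemption [12].

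In stochastic scheduling, Skutella and Uetz [13] handle precedence constraints on identical machines, with bounds on weighted completion time that depend on the variances. Variance-free makespan bounds on heterogeneous machines are known without precedence constraints [14, 15]. A different model, in which unit steps fail at random, has been approximated for chains and forests [16]. Other decoupling inequalities have been used in approximation algorithms in [17, 18].

## 2 Problem formulation

A job is a known directed acyclic graph $(V,E)$ on $n$ tasks. A *chain* is a directed path, and $u\preceq v$ means that $u$ is $v$ or an ancestor of $v$. The sizes $W_j\ge0$ are independent, with explicitly given finite distributions. We write $|W|=\sum_jW_j$ and assume that $\mathbb E|W|>0$ and $m,n\geq4$.

Machine $i$ has speed $s_i$, runs one task at a time, and needs time $W_j/s_i$ for task $j$. Let $B_j$ and $C_j$ be the start and completion times of $j$. If $(u,v)\in E$ and the two tasks run on machines $i$ and $i'$, we require
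$$B_v\ge C_u+\Delta_{uv}(i,i'),$$
where the delays $\Delta_{uv}(i,i')\geq 0$ are known. Thus an output becomes available at every machine after the corresponding delay, without contention. In [1], the delay is a data volume divided by a link speed. The delay is *uniform* if it is $c>0$ for $i\ne i'$ and $0$ for $i=i'$.

Let $\bar\Delta_{uv}=\max_{i,i'}\Delta_{uv}(i,i')$. Let $C(v)$ be the largest total of $\bar\Delta$ along a chain ending at $v$, and let $C=\max_vC(v)$. For $z\in\mathbb R_+^V$, let $L_v(z)$ be the largest total of $z$ along a chain ending at $v$, and let $L=\max_vL_v$.

A *policy* makes decisions over time and learns a size only when the task completes. Unless stated otherwise, it runs each task once, without interruption. We use one property of such policies: the execution up to and including the decision to start $j$ does not depend on $W_j$. A *restarting* policy may also abandon a run and begin the task again, with the same size, on any machine that its inputs have reached.

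We use three benchmarks.

- $\mathrm{OPT}$ is the least expected makespan of a policy.
- $\mathrm{OPT}^{(i)}\le \mathrm{OPT}$ is the same quantity with all delays set to zero.
- For weights $\omega_j\ge0$, $\mathrm{wOFF}$ is the expectation of the least $\sum_j\omega_jC_j$ achievable with all sizes known, no delays, and preemption allowed.

If an optimum is not attained, a solution within a factor of two serves in every proof.

## 3 Stochastic GETF Scheduling

We group machines as in [1, 6, 7]. Fix $\gamma\ge2$, with $\gamma=2$ except in Theorem 4.1. Discard the machines slower than $s_{\max}/m$. Split the others into nonempty groups $M_1,\dots,M_K$ of increasing speed, so that speeds within a group differ by a factor of at most $\gamma$ and $K\le1+\log_\gamma m$.

Let $\sigma_k$ be the least speed in $M_k$. Let $G_k$ be the group of largest total speed among $M_k,\dots,M_K$, and let $S_k$ be its total speed. Our policies run a task of *level* $k$ on $G_k$, and hence at speed at least $\sigma_k$. Note that
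$$\sigma_1\ge s_{\max}/m,\qquad s_{\max}\le S_K\le\dots\le S_1\le ms_{\max}.$$

To describe the benchmarks, we give the machines of $M_k$ level $k$ and the discarded machines level $K$. A machine of level $k$ has speed at most $\gamma\sigma_k$. The discarded machines have total speed at most $s_{\max}$, so
$$\sum_k\frac{\text{total speed of the machines of level }k}{S_k}\le K+1.\tag{1}$$

*Greedy dispatching* is GETF executed in real time: whenever an idle machine can feasibly start a task assigned to its group, it starts one.

### 3.1 A Group Assignment Rule for Makespan

A *fractional assignment* $x$ gives each task $j$ a distribution $(x_{j,k})_k$ over levels, with distribution function $F_j$. Define
$$\tau_j=\sum_k\frac{x_{j,k}}{\sigma_k},\qquad \psi_j=\sum_k\frac{x_{j,k}}{S_k},\qquad P(x)=\mathbb E\,L\big((W_j\tau_j)_j\big),\qquad D(x)=\sum_j\psi_j\,\mathbb EW_j .$$
Level $k$ is *admissible* for $j$ if $F_j(k)\ge1/4$ and $F_j(k-1)\le3/4$. By monotonicity, an admissible level satisfies
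$$1/\sigma_k\le4\tau_j,\qquad 1/S_k\le4\psi_j.\tag{2}$$

Rare outcomes can dominate $P$, so we estimate it by importance sampling. Choose a task $j$ with probability proportional to $\mathbb EW_j$. Give it size $w$ with probability proportional to $w\Pr[W_j=w]$, and draw the other sizes as usual. Let $\hat P(x)$ be the average of
$$\frac{\mathbb E|W|}{|w|}\,L\big((w_j\tau_j)_j\big)$$
over $\Theta(m^4n\log m)$ independent vectors $w$ drawn in this way.

**Algorithm 1.** Minimize $\hat P(x)+D(x)$. This is a linear program, with one longest-path variable for each task and sample. Give each task a median level of its distribution, and dispatch greedily.

### 3.2 A Clustering Rule for a Uniform Delay

Let $\beta_k=2c\sigma_k$ and $\mu_{u,k}=\mathbb E\min(W_u,\beta_k)$. Consider the following linear program over a fractional assignment $x$, a pseudometric $d$ on $V$, and numbers $0\le\varphi_j\le\Phi$:
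$$\min\ \hat P(x)+D(x)+c\,\Phi\log(mn)$$
subject to
$$d(u,v)\le\varphi_v-\varphi_u\qquad\forall (u,v)\in E,\tag{3a}$$
$$|F_u(k)-F_v(k)|\le2d(u,v)\qquad\forall u,v,k,\tag{3b}$$
$$\sum_u\mu_{u,k}\Big(F_v(k)-d(u,v)-\tfrac1{16}\Big)_+\le24\beta_k\qquad\forall v,k.\tag{3c}$$

We use the padded decomposition theorem [19]. For some $\varepsilon_0=\Theta(1/\log n)$ and any pseudometric on $n$ points, one can sample in polynomial time a partition into clusters of diameter at most $1/8$ in which each point is *padded* with probability at least $1/2$. A point is padded if its cluster contains the ball of radius $\varepsilon_0$ around it.

The *phase policy* solves program (3) and works in phases of length $4c$. A task is *delivered* once $c$ time units have passed since its completion. The phase beginning at time $t$ proceeds as follows.

1. Sample a fresh partition. Give each cluster a median level of one of its members. By (3b), this level is admissible for all its members.
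2. Form the *batch* of each cluster. It consists of the unstarted members all of whose ancestors are delivered or are unstarted members of the same cluster.
3. During $[t,t+c)$, each idle machine claims an unclaimed nonempty batch assigned to its group, if there is one. It runs the batch in topological order, but starts no task at or after $t+2c$. Tasks left unstarted wait for a later phase.

A batch contains all undelivered ancestors of its tasks, so the schedule is feasible.

The *component policy* contracts each weakly connected component into one task and applies Algorithm 1. It never communicates.

**Algorithm 2.** Let $V_1$ be the value of the component policy's linear program, and let $V_2$ be the value of program (3). Run the component policy if $V_1\le(V_2+c)\log n$, and the phase policy otherwise.

### 3.3 A Group Assignment Rule for Total Weighted Completion Time

Here each task is run in *attempts* with work budgets $0,b,2b,4b,\dots$, where $b$ is its least possible positive size. An attempt is abandoned when its budget runs out. The attempt of budget zero only detects size zero, and it has level 1.

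For every other possible attempt $e$ of task $j$, let $b_e$ be its budget and let $I_e$ indicate that it is made. This event depends only on $W_j$ and implies $W_j>b_e/2$. Hence
$$\sum_{e\text{ of }j}b_eI_e\le4W_j.\tag{4}$$

Lemma 5.6 below maps any size vector to a *hindsight plan*, consisting of a level $\kappa_j$ and a target time $T_j$ for each task. For each attempt $e$ of $j$, we sample size vectors conditioned on $I_e=1$ and compute their plans. Let $k_e$ be the least $k$ such that $\kappa_j\le k$ in at least a third of the samples. Let $t_e$ be the largest $t$ such that $T_j\ge t$ in at least a third of them, rounded up to a power of two.

**Algorithm 3.** Fix $\varepsilon\in(0,1]$ and let $\varepsilon'=\varepsilon/(1+\varepsilon)$. When the preceding attempt fails, attempt $e$ enters a simulated queue, the *gate*, with service requirement $b_e/S_{k_e}$. The gate serves at rate $\varepsilon'$ and gives preemptive priority to the smallest $t_e$. On leaving the gate, $e$ is dispatched greedily at level $k_e$. Attempts of budget zero bypass the gate.

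The gate plays a role similar to that of the deliberate idleness in Delay List [20].

### 3.4 A Comparison with GETF on Mean Sizes

**Example 1.** Take $t^2$ machines of speed 1, one machine of speed $t$, and $t^2$ tasks with no precedence constraints. Each task has size $t^2$ with probability $t^{-2}$ and size 0 otherwise.

All means equal 1, so the linear program of GETF, applied to the means, sends only $O(t)$ tasks to the fast machine. With constant probability a slow machine receives a large task, and the expected makespan is $\Omega(t^2)$. Using only the fast machine gives expected makespan $t$. Algorithm 1 avoids this loss because $P$ measures the expected longest chain.

## 4 Results

All results assume the model of Section 2. The algorithms use polynomially many arithmetic operations, and expectations include their random choices.

### 4.1 Makespan

**Theorem 4.1.** *For arbitrary delays and every $\gamma\ge2$, Algorithm 1 satisfies*
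$$\mathbb E\,C_{\max}\le O\!\Big(\gamma\,\frac{\log m}{\log\log m}+K\Big)\mathrm{OPT}^{(i)}+C.$$

With $\gamma=2$ the factor is $O(\log m)$. It is $O(\log m/\log\log m)$ if there are at most that many distinct speeds. For large $m$, the choice $\gamma=\sqrt{\log\log m}$ gives $O(\log m/\log\log\log m)$ for arbitrary speeds.

For a uniform delay the additive term can be removed.

**Theorem 4.2.** *For a uniform delay, Algorithm 2 satisfies*
$$\mathbb E\,C_{\max}\le O(\log^2(mn))\,\mathrm{OPT}.$$

With deterministic sizes only the $n$ fastest machines are needed. This case gives a randomized $O(\log^2n)$-approximation for $Q|prec,c|C_{\max}$ without duplication.

### 4.2 Total Weighted Completion Time

**Theorem 4.3.** *For arbitrary delays and every $\varepsilon\in(0,1]$, the restarting policy of Algorithm 3 satisfies*
$$\mathbb E\sum_j\omega_jC_j\le O\!\Big(\frac{\log m}{\varepsilon}\Big)\mathrm{wOFF}+(1+\varepsilon)\sum_j\omega_jC(j).$$

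Makespan is the special case in which a final task of size zero carries all the weight.

### 4.3 Lower Bounds

**Proposition 4.4.** *For expected makespan with zero delays, there are instances on which:*

*(a) there are two speeds, and every policy that fixes the speed of each task in advance loses a factor $\Omega(\log m/\log\log m)$ against $\mathrm{OPT}$;*

*(b) every non-preemptive policy without restarts loses $\Omega(\sqrt m)$ against the expected optimum in hindsight;*

*(c) every policy, even with restarts and preemption, loses $\Omega(\log m/\log\log m)$ against the expected optimum in hindsight.*

## 5 Proofs

We first reduce greedy dispatching to a chain term and a load term. We then prove the Decoupling Principle, which controls the chain term in all three theorems.

### 5.1 A Separation Principle

The following is a real-time form of the Separation Principle of [1]. Our chain follows the predecessor whose data may arrive last. Under Algorithm 1, a task counts as one attempt and there is no gate.

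**Lemma 5.1.** *Under Algorithms 1 and 3, for every realization and every task $v$, there is a chain ending at $v$ such that*
$$C_v\le(\text{time its attempts run})+(\text{time they spend at the gate})+\sum_{e\text{ started by time }C_v}\frac{\text{work of }e}{S_{k_e}}+C(v).$$

*Proof.* Let $r_j=\max_{(u,j)\in E}(C_u+\bar\Delta_{uj})$, with $r_j=0$ for a source. Build the chain backwards from $v$ by following maximizers. The intervals $[r_j,C_j)$ of its tasks are disjoint, and they cover all but at most $C(v)$ of $[0,C_v)$.

During $[r_j,C_j)$, the inputs of $j$ are available everywhere. So the current attempt of $j$ is running, or is at the gate, or finds its whole group busy. The time for which a whole group is busy is at most the work it performs divided by its total speed. Summing over groups gives the bound. ∎

### 5.2 A Decoupling Principle

Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Consider finitely many *items*. Item $e$ has an owner $j(e)$, a probability $q_e>0$, and an indicator $I_e=\mathbf 1[U_{j(e)}<q_e]$. Let $N$ be a monotone, convex, positively homogeneous function on nonnegative vectors indexed by the items. Write $\mathbf 1_e$ for a unit vector.

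**Theorem 5.2 (Decoupling Principle).** *Let the $a_e$ be random variables with $0\le a_e\le I_e$, which may depend on all of $U$ and on further randomness. For $0<\delta\le1/16$,*
$$\mathbb E\,N(I)\le\rho\,\mathbb E\,N(a)+2\delta\sum_eq_eN(\mathbf 1_e),$$
*where*

*(a) $\rho=O(\log\frac1\delta)$ if $\mathbb Ea_e\ge q_e/4$ for all $e$;*

*(b) $\rho=O(\log\frac1\delta/\log\log\frac1\delta)$ if $\mathbb E[a_e\mid U_{j(e)}]\ge I_e/4$ for all $e$.*

In our applications, $a_e$ indicates that the benchmark runs item $e$ slowly. The benchmark may do so only when it is harmless. The theorem bounds the cost of doing so always.

*Proof.* By Jensen's inequality we may replace $a$ by $\mathbb E[a\mid U]$, so that $a=a(U)$. We will construct a noisy copy $U'$ of $U$ such that a multiple of $\mathbb E[a(U')\mid U]$ dominates $I$, apart from rare failures. Let $R=60\ln(1/\delta)$. There are four steps.

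*(i) Define the noise.* We define a Markov kernel $H$ on $(0,1)$ that preserves the uniform distribution.

In case (b), let $r=R/\ln(R/10)$. The kernel keeps its input with probability $1/r$ and otherwise draws a fresh uniform point.

In case (a), let $r=12R$ and $\chi(u,v)=\mathbf 1[\delta v\le u\le8v]/v$. Put
$$\chi_1(u)=\int_0^1\chi\,dv\le\ln\frac8\delta,\qquad \chi_2(v)=\int_0^1\chi\,du\le8,\qquad \chi_0=\iint\chi .$$
The kernel has density
$$1+\frac{\chi(u,v)-\chi_1(u)-\chi_2(v)+\chi_0}{r}\ \ge\ \frac{\chi(u,v)}r,$$
which integrates to 1 in each variable.

Obtain $U'$ by applying $H$ independently to each coordinate of $U$. Then $U'$ has the same law as $U$. We write $Hg$ for the expectation of $g$ at the noisy point, in any number of coordinates.

*(ii) Show that $\|Hg\|_R\le\|g\|_2$ whenever $g$ takes values in $[1,2]$.* Start with one coordinate. Let $g$ have mean $\bar g$ and variance $\nu\le1/4$, and let $h=g-\bar g$, so that $|h|\le1$. Write $Hg=\bar g+\xi/r$, where $\mathbb E\xi=0$. We claim that
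$$\mathbb Ee^{\theta\xi}\le e^{R\nu/10}\qquad\text{for }0\le\theta\le R/r.\tag{5}$$

In case (b), $\xi=h$, and $\mathbb Ee^{\theta\xi}\le1+\nu e^\theta\le1+R\nu/10$.

In case (a), $\xi$ is the function $\int\chi(u,v)h(v)\,dv$ minus its mean. Hardy's inequality [21, Theorem 328] states that $u\mapsto\int_u^\infty |h(v)|\,dv/v$ has $L^p(0,\infty)$ norm at most $p\|h\|_p$. Rescaling $u$ by 8 and centering gives, for integers $p\ge2$,
$$\mathbb E|\xi|^p\le2^p\cdot8p^p\nu\le8\,p!\,(2e)^p\nu.$$
Since $2e\theta\le1/2$, the exponential series gives $\mathbb Ee^{\theta\xi}\le1+4\nu$. This proves (5).

Now $\mathbb E(Hg)^R\le\bar g^R\,\mathbb Ee^{R\xi/(r\bar g)}$, and so
$$\|Hg\|_R\le\bar g\,e^{\nu/10}\le\bar g\sqrt{1+\nu/4}\le\|g\|_2.$$

For more coordinates we use the standard tensorization of hypercontractivity [22]. Write $H=H_1H'$, where $H_1$ acts on the first coordinate $u_1$ and $H'$ on the others, $u'$. Averaging preserves the range $[1,2]$. The one-coordinate bound, Minkowski's inequality and induction give
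$$\|Hg\|_R\le\big\|\|H'g\|_{L^2(u_1)}\big\|_{L^R(u')}\le\big\|\|H'g\|_{L^R(u')}\big\|_{L^2(u_1)}\le\|g\|_2.$$

*(iii) Bound the failure probabilities.* Let $f$ take values in $[0,1]$ and have mean at least $1/8$. Then $g=2-f$ has $\mathbb Eg^2\le4-3\mathbb Ef\le29/8$. By Markov's inequality,
$$\Pr[Hf<1/16]\le\Big(\frac{\sqrt{29/8}}{31/16}\Big)^R\le e^{-R/60}=\delta.\tag{6}$$

Say that $e$ *fails* if $I_e=1$ and $\mathbb E[a_e(U')\mid U]<1/(16r)$. Write $j=j(e)$ and $q=q_e$.

In case (b), fix $U_j=u<q$ and let $f=a_e(u,\cdot)$, a function of the other coordinates. Its mean is at least $1/4$, and $\mathbb E[a_e(U')\mid U]\ge Hf(U_{-j})/r$.

In case (a), let $f=q^{-1}\int_{q/8}^qa_e(v,\cdot)\,dv$, whose mean is at least $1/8$. If $\delta q\le U_j<q$, then $\chi(U_j,v)\ge1/q$ for all $v\in[q/8,q]$. Again $\mathbb E[a_e(U')\mid U]\ge Hf(U_{-j})/r$.

In both cases, (6) shows that $e$ fails with probability at most $2\delta q$.

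*(iv) Apply $N$.* Coordinatewise,
$$I\le16r\,\mathbb E[a(U')\mid U]+\sum_{e\text{ fails}}\mathbf 1_e.$$
Monotonicity, subadditivity and Jensen's inequality give the theorem with $\rho=16r$. ∎

### 5.3 Proof of Theorem 4.1

Let $\Lambda=\mathbb E|W|/(ms_{\max})$. Then $\Lambda\le\mathrm{OPT}^{(i)}$ and $\mathbb E|W|/\sigma_1\le m^2\Lambda$.

**Lemma 5.3.** *There is a function $\eta\geq 0$ of the samples, with $\mathbb E\eta\le\Lambda$, such that $P(x)\le2\hat P(x)+\eta$ and $\hat P(x)\le2P(x)+\eta$ for all $x$.*

*Proof.* View $P$ and $\hat P$ as functions of $\tau$. The samples have density $|w|/\mathbb E|W|$ relative to the law of $W$, so $\hat P$ is unbiased.

Let $\eta$ be the maximum of $|P-\hat P|$ over the grid $\{2^\ell/s_{\max}:0\le\ell\le\lceil\log_2m\rceil\}^V$. On this grid each sampled term lies in $[0,2m^2\Lambda]$. Hoeffding's inequality and a union bound give $\mathbb E\eta\le\Lambda$ for the stated number of samples. Every relevant $\tau$ has a grid point between $\tau$ and $2\tau$, and both functions are monotone and homogeneous. ∎

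Fix any policy with expected makespan $T$, and let $\kappa_j$ be the level of the machine on which it runs $j$. Then $\kappa_j$ is independent of $W_j$.

**Lemma 5.4.** *We have $\sum_j\mathbb EW_j\cdot\mathbb E[1/S_{\kappa_j}]\le(K+1)T$. Moreover, if fixed levels $k_j$ satisfy $\Pr[\kappa_j\le k_j]\ge1/4$, then*
$$\mathbb E\,L\big((W_j/\sigma_{k_j})_j\big)=O(\gamma\log m/\log\log m)\,T.$$

*Proof.* By (1), $\sum_jW_j/S_{\kappa_j}\le(K+1)C_{\max}$ in every realization. Independence gives the first claim.

For the second, represent $W_j$ as a nonincreasing function of $U_j$. Then $W_j=\sum_{e:j(e)=j}b_eI_e$, with one item for each jump $b_e$. Set
$$N(z)=L\Big(\Big(\sum_{e:j(e)=j}b_ez_e/\sigma_{k_j}\Big)_j\Big),\qquad a_e=I_e\mathbf 1[\kappa_{j(e)}\le k_{j(e)}].$$
When $\kappa_j\le k_j$, task $j$ runs for at least $W_j/(\gamma\sigma_{k_j})$. Hence $N(a)\le\gamma C_{\max}$. Also $\sum_eq_eN(\mathbf 1_e)\le m^2\Lambda$. Apply Theorem 5.2(b) with $\delta=m^{-2}$. ∎

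Define a fractional assignment $x^*$ by keeping the faster half of the law of each $\kappa_j$:
$$F^*_j(k)=(2\Pr[\kappa_j\le k]-1)_+.$$
It is supported on levels at or above a median of $\kappa_j$, and $x^*_{j,k}\le2\Pr[\kappa_j=k]$. Lemma 5.4 gives
$$P(x^*)=O(\gamma\log m/\log\log m)\,T,\qquad D(x^*)\le2(K+1)T.\tag{7}$$

Take an optimal policy for zero delays, and let $x$ be the solution found by Algorithm 1. Conditioned on the samples, Lemma 5.1 and (2) give
$$\mathbb E\,C_{\max}\le4P(x)+4D(x)+C.$$
Lemma 5.3 and the optimality of $x$ give $P(x)+D(x)\le4P(x^*)+4D(x^*)+3\eta$. The theorem follows from (7). ∎

### 5.4 Proof of Theorem 4.2

Fix an optimal policy for delay $c$, and define $\kappa_j$ and $x^*$ as above, with $T=\mathrm{OPT}$. We show that program (3) has a cheap solution, analyze the phase policy, and then treat large delays.

**Lemma 5.5.** *The assignment $x^*$ extends to a feasible solution of (3) with $c\Phi\le\mathrm{OPT}$.*

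*Proof.* Cut time into windows of length $c$, using an independent uniform shift. A *cell* is the set of tasks started on one machine in one window. Let $d(u,v)$ be the probability that $u$ and $v$ lie in different cells. This is a pseudometric. Let $\varphi_j=\mathbb EB_j/c$ and $\Phi=\mathrm{OPT}/c$.

Consider an edge $(u,v)$ and a fixed schedule. If the machines differ, then $B_v-B_u\ge c$. Otherwise the shift separates the tasks with probability at most $(B_v-B_u)/c$. This proves (3a). Tasks in one cell have the same level, which proves (3b).

For (3c), fix $v$ and $k$, and write
$$\beta=\beta_k,\quad X_u=\min(W_u,\beta),\quad \mu_u=\mathbb EX_u,\quad y_u=(\Pr[\kappa_v\le k]-d(u,v))_+,\quad Y=\sum_u\mu_uy_u^2 .$$
We prove the capacity inequality $Y\le6\beta$.

Let $\Gamma$ range over the cells on machines of level at most $k$. All tasks of such a cell except the last run inside its window, so $\sum_{u\in\Gamma}X_u\le2\beta$. By Cauchy–Schwarz,
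$$\mathbb E\sum_\Gamma\Big(\sum_{u\in\Gamma}y_uX_u\Big)^2\le2\beta\,\mathbb E\sum_uy_u^2X_u=2\beta Y.$$
We also have
$$\mathbb E\sum_\Gamma\Big(\sum_{u\in\Gamma}y_u(\mu_u-X_u)\Big)^2\le\sum_uy_u^2\operatorname{Var}X_u\le\beta Y.$$
Here the cross terms vanish, because neither $X_u$ nor the event that $u'$ starts after $u$ in the same such cell depends on $W_{u'}$. Together the two bounds give
$$\mathbb E\sum_\Gamma\Big(\sum_{u\in\Gamma}y_u\mu_u\Big)^2\le6\beta Y.$$

Let $A$ be the sum of $y_u\mu_u$ over the cell of $v$ if $\kappa_v\le k$, and let $A=0$ otherwise. Task $u$ contributes to $A$ with probability at least $y_u$, so $\mathbb EA\ge Y$. Thus $Y^2\le\mathbb EA^2\le6\beta Y$, as claimed.

Constraint (3c) follows because $(y-\frac1{16})_+\le4y^2$ and $F_v^*(k)\le\Pr[\kappa_v\le k]$. ∎

By (7) and Lemma 5.3,
$$\mathbb EV_2=O(\log(mn))\,\mathrm{OPT}.\tag{8}$$

**The phase policy.** Condition on the samples, and let $(x,d,\varphi,\Phi)$ be the computed solution. We show in four steps that
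$$\mathbb E\,C_{\max}=O(\log n)\,(V_2+\eta+c).\tag{9}$$

*(i) Construct a chain.* Call an ancestor $u$ of $v$ *blocking* if $\varphi_v-\varphi_u>\varepsilon_0$ or if $u$ runs for more than $c$. Start from the last task to finish, and repeatedly move to the blocking ancestor that finishes last, until there is none. This gives tasks $v_1\prec\dots\prec v_p$. By (2), their total running time $\ell$ satisfies $\mathbb E\ell\le4P(x)$. Also
$$p\le\min\{n,\ 1+\Phi/\varepsilon_0+\ell/c\}.$$

Let $n_i$ count the phases beginning in $[C_{v_{i-1}}+c,\,B_{v_i}]$, or in $[0,B_{v_1}]$ when $i=1$. These sets of phases are disjoint, and
$$C_{\max}\le\ell+\sum_i(5c+4cn_i).\tag{10}$$

At the beginning of a phase counted by $n_i$, every blocking ancestor of $v_i$ is delivered. Any other ancestor that has started is also delivered, because it finished within the first $3c$ of its phase. The remaining ancestors are unstarted and, by (3a), within distance $\varepsilon_0$ of $v_i$. Hence $v_i$ belongs to a batch whenever it is padded.

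*(ii) Count the phases in which a task $v$ is in a batch but does not start.* Suppose first that the batch is unclaimed. Then an entire group is busy throughout the first $c$ time units, and we call the phase *saturated*. By (2), the number $n_{\rm sat}$ of saturated phases satisfies
$$c\,n_{\rm sat}\le4\sum_jW_j\psi_j .$$

Suppose instead that the batch is claimed. Let $k$ be the least admissible level of $v$. The machine starts tasks from the batch of total size at least $c\sigma_k=\beta_k/2$, all within distance $1/8$ of $v$. Each task starts only once, so this happens at most
$$J_v=\frac2{\beta_k}\sum_{u:\,d(u,v)\le1/8}\min(W_u,\beta_k)$$
times. Since $F_v(k)\ge1/4$, constraint (3c) bounds the mean of the sum by $384\beta_k$. By independence, $\mathbb Ee^{J_v/2}\le e^{384(e-1)}=O(1)$.

*(iii) Count the unpadded phases.* Imagine that partitions are drawn forever. For $u\in V$, consider the phases from the first one at whose beginning $u$ is delivered. For $u=0$, consider all phases. Let $J_{u,v}$ be the supremum over $t\ge0$ of
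$$t-4\cdot\#\{\text{phases among the first }t\text{ of these in which }v\text{ is padded}\}.$$
The first of these phases is a stopping time, and $(e^{1/2}+e^{-3/2})/2<1$. So the exponential of half the displayed quantity is a supermartingale, and $\Pr[J_{u,v}\ge y]\le e^{-y/2}$.

Let $Z=\max_{u,v}(J_v+J_{u,v})$. By a union bound, $\mathbb E(Z-z_0)_+\le1/n$ for some $z_0=O(\log n)$.

*(iv) Combine the counts.* Steps (i)–(iii) give
$$\sum_in_i\le4n_{\rm sat}+4p(Z+1).$$
Also $pZ\le pz_0+n(Z-z_0)_+$. Substituting in (10),
$$\mathbb E\,C_{\max}=O\big(P(x)\log n+D(x)+c\Phi\log^2n+c\log n\big).$$
Lemma 5.3 now gives (9).

**Large delays.** Suppose that $c>8\,\mathrm{OPT}$. We show that
$$\mathbb EV_1=O(\log^2m)\,\mathrm{OPT}.\tag{11}$$

With probability at least $7/8$, the optimal policy finishes before $8\,\mathrm{OPT}$ and therefore keeps each component on one machine. For a component $Q$, let $W_Q$ be its total size and let $\kappa_Q$ be the level of the machine that starts its first task. These two variables are independent.

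Let $k_Q$ be a median of $\kappa_Q$, and let $\theta_Q=16\sigma_{k_Q}\mathrm{OPT}$. If $\kappa_Q\le k_Q$ and $W_Q>\theta_Q$, the policy cannot finish before $8\,\mathrm{OPT}$. Hence $\Pr[W_Q>\theta_Q]\le1/4$.

For $j\in Q$, each of the events $\kappa_j\le k_Q$ and $\kappa_j\ge k_Q$ has probability at least $3/8$. Lemma 5.4 gives
$$\sum_Q\frac{\mathbb EW_Q}{S_{k_Q}}+\mathbb E\max_{Q}\max_{j\in Q}\frac{W_j}{\sigma_{k_Q}}=O(\log m)\,\mathrm{OPT}.$$

Order the tasks of $Q$, and let $R_Q$ be the maximum number of disjoint blocks of consecutive tasks, each of size above $\theta_Q$. Such blocks can be cut greedily, so $\Pr[R_Q\ge t]\le4^{-t}$ and
$$W_Q\le(R_Q+1)\big(\theta_Q+\max_{j\in Q}W_j\big).$$
Setting one size to zero lowers $R_Q$ by at most one. Therefore $\mathbb E[W_j\mathbf 1[R_Q>t]]\le4^{-t}\,\mathbb EW_j$ for $j\in Q$.

Take $t=\lceil\log_2m\rceil$. Components with $R_Q>t$ contribute at most $\Lambda$ to $\mathbb E\max_QW_Q/\sigma_{k_Q}$, and the others contribute $O(\log^2m)\,\mathrm{OPT}$. Applying Lemma 5.3 to the assignment $(k_Q)$ proves (11).

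**Conclusion.** As in Section 5.3, the component policy has expected makespan $O(V_1+\eta')$ given its samples, where $\eta'$ is its sampling error. By (9), Algorithm 2 has expected makespan
$$O\big(\mathbb E\min\{V_1,(V_2+c)\log n\}+\Lambda\log n\big).$$
Use (8) if $c\le8\,\mathrm{OPT}$, and (11) otherwise.

It remains to avoid simulating exponentially many phases. Call a phase *quiet* if no task starts in it and no task completes in it or in the preceding $c$ time units. After a quiet phase, skip all phases that begin before the next completion. Only $O(n)$ phases remain.

Suppose that a skipped phase is counted by some $n_i$. Then some unstarted task has all its ancestors delivered, and this was already true in the quiet phase. Its batch went unclaimed there, so a whole group stays busy until the next completion. Thus the skipped phase or its predecessor is saturated, and the contribution of $n_{\rm sat}$ at most doubles. ∎

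### 5.5 Proof of Theorem 4.3

The hindsight plan comes from an interval-indexed linear program in the style of [6].

**Lemma 5.6.** *Given a size vector $w$, one can compute in polynomial time levels $\kappa_j$ and times $T_j\geq 0$ such that $\sum_j\omega_jT_j$ is at most the preemptive zero-delay optimum for $w$, and:*

*(a) $T_u\le T_v$ whenever $u\preceq v$, and $L_v((w_j/\sigma_{\kappa_j})_j)\le4T_v$;*

*(b) $\sum_{j:T_j\le t}w_j/S_{\kappa_j}\le32(K+1)t$ for all $t\geq 0$.*

*Proof.* For each task of positive size, introduce a distribution $y_{j,k,t}$ over levels $k$ and powers of two $t$. Polynomially many powers suffice, since the relevant completion times lie between $w_j/s_{\max}$ and $|w|/s_{\min}$. Let $p_j=\frac12w_j\sum_{k,t}y_{j,k,t}/\sigma_k$, with $p_j=0$ for size zero. Minimize $\sum_j\omega_jT_j$ subject to
$$T_j\ge p_j,\qquad T_j\ge T_u+p_j\ \ \text{for }(u,j)\in E,\qquad 2T_j\ge\sum_{k,t}t\,y_{j,k,t},$$
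$$\sum_{j,k}\sum_{t'\le t}\frac{w_jy_{j,k,t'}}{S_k}\le(K+1)t\quad\text{for each }t.$$

An optimal schedule gives a feasible solution, by (1). Take $T_j=C_j$, let $t$ be $C_j$ rounded up to a power of two, and let $y_{j,k,t}$ be the fraction of $j$ processed at level $k$.

Let $\kappa_j$ be a median level of $y_j$, chosen arbitrarily for size zero. Then $w_j/\sigma_{\kappa_j}\le4p_j$, which gives (a). If $T_j\le t$, at least a quarter of the mass of $y_j$ has $k\ge\kappa_j$ and $t'\le8t$. The last constraint then gives (b). ∎

From now on $\kappa_j$ and $T_j$ denote the plan for the random vector $W$. Suppose that the empirical distribution functions in Section 3.3 are all accurate to within $1/24$. Then, conditioned on an attempt $e$ of task $j$ being made,
$$\Pr[\kappa_j\le k_e]\ge\tfrac14,\qquad\Pr[\kappa_j\ge k_e,\ T_j\le t_e]\ge\tfrac14,\qquad\Pr[T_j\ge t_e/2]\ge\tfrac14.\tag{12}$$

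Fix a task $v$. Let $t^*$ be the largest $t_e$ among the attempts made by tasks $u\preceq v$, with $t^*=0$ if none has positive budget. Define
$$\ell_v=L_v\Big(\Big(\sum_{e\text{ of }j}b_eI_e/\sigma_{k_e}\Big)_j\Big),\qquad Y_t=\sum_{e:\,t_e\le t}b_eI_e/S_{k_e}.$$

While an attempt of a task $u\preceq v$ is at the gate, the gate serves some attempt with $t_e\le t^*$. The gate term in Lemma 5.1 is therefore at most $Y_{t^*}/\varepsilon'$. Every started attempt of positive budget has passed the gate, so the load term is at most $\varepsilon'C_v$. Rearranging gives
$$C_v\le(1+\varepsilon)\big(\ell_v+Y_{t^*}/\varepsilon'+C(v)\big).\tag{13}$$
We use the three parts of (12) in turn.

*(i) The chain.* Take the attempts as items, and let $a_e=I_e\mathbf 1[\kappa_{j(e)}\le k_e]$. Let $N$ be the function above for which $N(I)=\ell_v$. By (4) and Lemma 5.6(a), $N(a)\le16T_v$. By (4) and Lemma 5.6(b),
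$$\sum_eq_eN(\mathbf 1_e)\le\frac4{\sigma_1}\mathbb E\sum_{u\preceq v}W_u=O(Km^2)\,\mathbb ET_v.$$
Theorem 5.2(a) with $\delta=m^{-2}$ gives $\mathbb E\ell_v=O(\log m)\,\mathbb ET_v$.

*(ii) The load at a fixed priority.* The second part of (12), inequality (4) and Lemma 5.6(b) give
$$\mathbb EY_t\le16\,\mathbb E\sum_{j:T_j\le t}W_j/S_{\kappa_j}=O(Kt).$$

If $t_e\le t$, some realization has $W_j>b_e/2$ and $T_j\le t$. Lemma 5.6(a) then gives $b_e\le8s_{\max}t$. Budgets double and $S_k\ge s_{\max}$, so the contribution $Y_{t,j}$ of any task $j$ to $Y_t$ is at most $16t$.

Now let $t$ be a power of two. For $u\preceq v$, let $A_u$ be the event that $u$ makes its first attempt with $t_e\ge t$. Let $A_u$ be empty if there is no such attempt or if $u\not\preceq v$. These events are independent, and their union is $A=\{t^*\ge t\}$. Separating the case in which $A_j$ alone occurs gives
$$\mathbb E[Y_{t,j}\mathbf 1_A]\le\mathbb EY_{t,j}\Pr[A]+16t\Pr[\text{only }A_j\text{ occurs}].$$
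Summing over $j$, we get $\mathbb E[Y_t\mathbf 1_A]=O(Kt)\Pr[A]$.

*(iii) The priority of $v$.* Choose a subfamily of the events $A_u$ whose probabilities sum to some $\mu\in[\Pr[A],2]$, and let $Z$ count those that occur. Then $\mathbb EZ^2\le3\mu$. The third part of (12) and $T_u\le T_v$ give $\mathbb E[Z\mathbf 1[T_v\ge t/2]]\ge\mu/4$. By Cauchy–Schwarz,
$$\Pr[A]\le48\Pr[T_v\ge t/2].$$
Summing over powers of two,
$$\mathbb EY_{t^*}\le\sum_t\mathbb E[Y_t\mathbf 1[t^*\ge t]]\le O(K)\sum_tt\Pr[T_v\ge t/2]=O(K)\,\mathbb ET_v.$$

Substituting in (13) gives
$$\mathbb EC_v\le O(\log m/\varepsilon)\,\mathbb ET_v+(1+\varepsilon)C(v).$$
Multiplying by $\omega_v$ and summing proves the bound when the samples are accurate.

Finally, (13) holds for all samples, and $\ell_v$ and $Y_{t^*}$ never exceed $4m|W|/s_{\max}$. If $\mathrm{wOFF}>0$, their weighted total is at most $\mathrm{wOFF}$ times a factor exponential in a polynomial of the input length. By the Dvoretzky–Kiefer–Wolfowitz inequality, polynomially many samples make the probability of inaccuracy smaller than the inverse of that factor. If $\mathrm{wOFF}=0$, both terms vanish for every task of positive weight. ∎

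### 5.6 Proof of Proposition 4.4

*(a)* Let $M=t^{2t}$. Take $M$ disjoint chains of $t$ tasks, each task of size 1 with probability $t^{-2}$ and size 0 otherwise. There are $M$ machines of speed 1 and $M/t^3$ machines of speed $t$. Thus $t=\Theta(\log m/\log\log m)$.

An adaptive policy runs each chain on its own slow machine through its first nonzero task, and then list schedules the rest on the fast machines. The remaining expected work is at most $M/t^2$, which is their total speed. Its expected makespan is therefore at most 3.

Now fix the speeds in advance. If at least half the tasks are fast, their load gives expected makespan at least $t/2$. Otherwise at least $M/3$ chains have at least $t/4$ slow tasks. With probability at least $1-e^{-1/3}$, one of these chains has only nonzero tasks, and the makespan is at least $t/4$.

*(b)* Use the machines of Example 1 and $t^2$ tasks, each of size $t$ with probability $t^{-2}$ and size 1 otherwise. The expected optimum in hindsight is at most 2.

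If a policy puts at least half the tasks on the fast machine in expectation, its expected makespan is at least $t/2$. Otherwise the number $Z$ of large tasks on slow machines has $\mathbb EZ\ge1/2$ and $\mathbb EZ^2\le2$. Then $\Pr[Z\ge1]\ge1/8$, and the expected makespan is at least $t/8$.

*(c)* The instance is a stochastic variant of the geometric constructions in [11]. Let $\lambda=64h^2$. For $0\le k\le h$, take $m_k=\lambda^{h-k}$ machines of speed $2^k$, so that $h=\Theta(\log m/\log\log m)$. Take $\lambda^h$ tasks with sizes in $\{1,2,4,\dots,2^h\}$ and $\Pr[W_j\ge2^k]=\lambda^{-k}$.

The number of tasks of size $2^k$ has mean and variance at most $m_k$. Running them at speed $2^k$ gives expected makespan at most $2+\sum_km_k^{-1/2}=O(1)$ in hindsight.

Consider a policy with expected makespan $T\le h$. For $1\le k\le h$, *stage* $k$ of a task is the work that first advances its greatest progress from $2^{k-1}$ to $2^k$. Call a completed stage *fast* if more than half of it is done at speeds above $2^k$. Any other completed stage takes time at least $1/4$.

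The machines faster than $2^k$ have total speed at most $4\cdot2^k\lambda^{h-k-1}$. So the expected number of fast stages of index $k$ is at most $16T\lambda^{h-k-1}$. Until stage $k$ ends, the policy cannot distinguish among sizes that are at least $2^k$. A task with such a stage therefore has size $2^h$ with conditional probability $\lambda^{k-h}$.

It follows that the expected number of fast stages among tasks of size $2^h$ is at most $16Th/\lambda\le1/4$. A task of this size exists with probability at least $1-1/e$. With probability above $1/3$, some task therefore passes through $h$ stages none of which is fast. Hence $T\ge h/12$. ∎

## 6 Concluding Remarks

For independent sizes with known finite distributions, precedence-constrained scheduling on related machines has guarantees close to those for known sizes. This answers the stochastic question of [1] for makespan, and for total weighted completion time when restarts are allowed.

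Several questions remain. For arbitrary speeds, Theorem 4.1 falls slightly short of the deterministic factor $O(\log m/\log\log m)$, and a factor $\log\log m$ separates Theorem 4.3 from its lower bound. We prove nothing for total weighted completion time without restarts, where Proposition 4.4(b) shows that a polylogarithmic guarantee would need a different benchmark. It would also be useful to know which forms of correlation between sizes can be tolerated.

The Decoupling Principle uses nothing about chains beyond monotonicity, convexity and homogeneity. It may therefore apply to other problems in which a resource must be chosen before the demand for it is known.
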